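# Lower Bounds for Gain-Scaling in Generalized Maximum Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tardos and Wayne make Truemper's generalized maximum flow algorithm polynomial by rounding the gains down and repeating the process in the residual network. We bound what any other choice of rounded gains could achieve. For $2^{-n/4}\le\xi\le2^{-21}$ we construct an $n$-node lossy network in which, however the gains are lowered, Truemper's algorithm needs $\Omega(n/\xi)$ maximum flow computations to produce a $\xi$-optimal flow. This is tight up to a factor $O(\log(n/\xi))$ among networks whose optimum is an inverse polynomial fraction of the total excess. For $2^{-n/4}\le\xi\le2^{-25r}$, an algorithm that rounds and cancels cycles $r$ times needs $\Omega((n/r)\xi^{-1/r})$ computations, provided arcs into the sink keep at least half their gain. The exponent $1/r$ is optimal. We also bound the rounding base, and show that directly scaling the base in the preflow-push algorithm leaves $\Omega(1/\xi)$ relabels.

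## 1 Introduction

This paper gives lower bounds for *gain-scaling*, a method introduced by Tardos and Wayne [11] for the generalized maximum flow problem. In this problem each arc multiplies the flow crossing it by a gain factor, and the goal is to deliver as much as possible to a sink. A flow is $\xi$-optimal if it delivers at least a $1-\xi$ fraction of the optimum.

Onaga's algorithm [8] augments along highest-gain paths, and Truemper's [12] treats all such paths with one maximum flow computation. Goldberg, Plotkin and Tardos [4] gave the first polynomial combinatorial algorithms. Strongly polynomial algorithms are due to Végh [13] and to Olver and Végh [7]. Fast interior-point approximations appear in [2, 6].

Tardos and Wayne round the gains of a lossy network down to powers of $b=(1+\xi)^{1/n}$. Truemper's algorithm then finds a $\xi$-optimal flow with $O(n^2\xi^{-1}\log B)$ maximum flows, where $B$ bounds the integers in the input. Following Radzik [9], they reduce the error further by canceling flow-generating cycles and rounding the residual network again. With $r$ rounds, each round takes $O(n^2\xi^{-1/r}\log B)$ maximum flows. This rounding treats all arcs alike, and one might hope that a rounding tailored to the instance would do much better.

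The known bad examples do not rule this out. Zadeh [14] showed that successive shortest paths can take exponential time, and Ruhe [10] used his graph to obtain exponentially many breakpoints in parametric generalized flows. These examples concern fixed data. In the version of Disser and Skutella [3], the inner arcs carry no flow at the optimum and can be deleted at no cost. The closest result to ours is the smoothed lower bound of Brunsch et al. [1], which survives perturbation of the costs within prescribed intervals. We know of no earlier bound in which the algorithm chooses the perturbation and is limited only by the quality of its output.

We prove such bounds. Our main construction is a network on which every useful rounding leaves $\Omega(n/\xi)$ maximum flow computations, even if it is chosen with an optimal solution in hand (Theorem 1). If capacities may be lowered too, $\Omega(1/\xi)$ computations remain. Chaining copies of this network gives the bound $\Omega((n/r)\xi^{-1/r})$ for $r$ rounds, as long as arcs into the sink keep half their gain (Theorem 3). Under the same condition, polynomially many computations require $\Omega(\log\xi^{-1}/\log n)$ rounds, which the Tardos–Wayne method attains. These results assume $\xi\ge2^{-n/4}$ and that $\xi^{1/r}$ is below an absolute constant. Section 5 treats the preflow-push algorithm.

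Our bounds concern these methods and not the problem itself. In particular, they do not bound the running time of the Fat-Path variant in [11].

## 2 Preliminaries

### 2.1 Networks and Flows

A network $G$ is a directed multigraph with a sink $t$, capacities $u$, gains $\gamma>0$ and initial excesses $e\ge0$. It is *lossy* if $\gamma\le1$. When $g(a)$ units enter arc $a$, then $\gamma(a)g(a)$ units leave it. A *flow* satisfies $0\le g\le u$ and leaves a nonnegative excess $e_g(v)$ at every node. Its value is $e_g(t)$, and $\mathrm{OPT}(G)$ is the largest value.

The residual network $G_g$ has excesses $e_g$. It contains each unsaturated arc, with capacity $u-g$. It also contains the reverse of each arc that carries flow, with gain $1/\gamma$ and capacity $\gamma g$.

Labels $\mu>0$ with $\mu(t)=1$ change the unit of flow at each node. The *relabeled gain* of $(v,w)$ is $\gamma(v,w)\mu(v)/\mu(w)$.

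### 2.2 Roundings

A *weakening* $H$ of $G$ has the same graph and excesses, with gains $\bar\gamma$ and capacities $\bar u$ such that
$$0<\bar\gamma\le\gamma,\qquad \bar\gamma\bar u\le\gamma u .$$
It is a *rounding* if also $\bar u\ge u$. Thus a rounding adds an arbitrary loss to each arc, before or after the point where capacity is measured. The scheme of [11], applied after any relabeling, is a rounding with $\bar u=u$ and $\bar\gamma>\gamma/b$.

The *interpretation* of a flow $h$ in $H$ is $g=\min\{h,u\}$. On each arc, $g$ consumes no more than $h$ and delivers no less. Hence $g$ is a flow in $G$.

### 2.3 Steps

Let $h$ be a flow in $H$. *Prices* are numbers $y\ge0$ such that $y(t)=1$ and $y(v)\ge\bar\gamma(v,w)y(w)$ for every arc $(v,w)$ of $H_h$. An arc is *tight* if $y(v)=\bar\gamma(v,w)y(w)>0$. A *step* chooses prices and changes the flow on tight arcs, without increasing any excess except at $t$.

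Each maximum flow computation of Truemper's algorithm is a step, and so is each augmentation of Onaga's. In both, $y(v)$ is the highest gain of a residual path from $v$ to $t$, or zero if there is none.

### 2.4 Blocks

A *block* is an acyclic network with a source $s$ that no arc enters and a terminal $s'$ that no arc leaves. A flow in a block obeys the capacities and has nonnegative excess at the interior nodes. Its *input* $x$ is the amount leaving $s$, and its *output* $z$ is the amount reaching $s'$. For any flow $f$ and any numbers $y$,
$$y(s')z-y(s)x=\sum_{a=(v,w)}f(a)\bigl(\gamma(a)y(w)-y(v)\bigr)-\sum_{v\text{ interior}}y(v)e_f(v).\tag{1}$$
If a smaller block is attached only at its ends, we can use the same identity to group its terms into one.

The attainable pairs $(x,z)$ form a convex polygon. An *edge of slope* $\sigma>0$ is the set of its points that maximize $z-\sigma x$, provided there is more than one. The output ranges of different edges have disjoint interiors.

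**Lemma 1.** *Let $H$ contain a block whose interior nodes differ from $t$, have no initial excess, and meet no other arcs. Suppose $K$ edges of the block contain points of output less than $2$. Starting from the zero flow, at least $K$ steps are needed to raise its output to $2$ or more.*

*Proof.* Consider a step that changes the output. Some arc into $s'$ is tight, so $y(s')>0$. Both before and after the step, arcs with a positive coefficient in (1) are saturated, arcs with a negative coefficient are empty, and interior excesses are zero. So both flows maximize (1), and their points lie on a common edge.

For each of the $K$ edges, choose a value below $2$ in the interior of its output range. Some step must take the output past this value, and that step belongs to this edge and no other. ∎

## 3 A Block That Resists Rounding

We build a block with many edges that cannot be simplified without losing output. It has three parts:

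- A *core* of length $k$ provides $\Omega(k)$ edges in a narrow range of flow values.
- Each of $L$ *levels* doubles the number of edges.
- Low-gain *ports* keep all level arcs busy in a maximum flow, so that altering them is costly.

The four-arc doubling pattern comes from Zadeh's construction [14], in the form given by Disser and Skutella [3]. Our edges occur on top of a standing flow of one unit. A standing unit also appears in [3], where it serves to control simplex pivots.

### 3.1 The Construction

Fix integers $k,L\ge1$, and put $\eta=2^{-L}/400$ and $\delta=\eta/k$. For $0\le i\le L$ define
$$p_i=(3/2)^i\eta,\qquad W_i=40\cdot2^i\eta,\qquad \omega_i=W_i+W_i^2-36p_i .$$
Here $p_i$ will be the error that level $i$ tolerates, and $\omega_i$ the width of the range containing its edges. For $i\ge1$ let
$$\alpha_i=\omega_{i-1}+2p_i,\qquad q_i=\omega_{i-1}+6p_i .$$

Since $40p_i\le W_i\le0.1$, we have $4p_i\le\omega_i\le0.11$. Substitution gives $q_i=W_i/2+W_i^2/4-18p_i\le0.525\,W_i$. It follows that
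$$\frac{q_i}{1-q_i}\le0.6\,W_i,\qquad q_i+\frac{q_i}{1-q_i}=2q_i+\frac{q_i^2}{1-q_i}\le\omega_i.\tag{2}$$
Also $\sum_i\alpha_i\le\sum_iW_i<0.2$.

**Core.** The block $Z_0$ is a series of $k$ *links* from $s_0$ to $t_0$. Link $j$ consists of two parallel arcs. The first has gain $1$ and capacity $1+j\delta$. The second has gain $1-\delta$ and capacity $1$.

**Levels.** For $i=1,\dots,L$, the block $Z_i$ consists of $Z_{i-1}$, a new source $s_i$, a new terminal $t_i$, and four *arcs of level $i$*:

| Arcs | Gain | Capacity |
|---|---|---|
| straight: $(s_i,s_{i-1})$, $(t_{i-1},t_i)$ | $1$ | $1+\alpha_i$ |
| cross: $(s_i,t_{i-1})$, $(s_{i-1},t_i)$ | $1-\alpha_i$ | $W_i+(2/3)^i$ |

**Ports.** Set $\pi(s_L)=1$ and $\pi(t_L)=12$. For $0\le i<L$ set
$$\pi(s_i)=2+(2/3)^i,\qquad\pi(t_i)=6-(2/3)^i .$$
For each $v\in\{s_i,t_i:0\le i<L\}$, add a port $(s_L,v)$ of gain $1/\pi(v)$ and a port $(v,t_L)$ of gain $\pi(v)/12$. All ports have capacity $60$, and their gains are below $1/2$.

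Call the resulting block $N$. It is lossy, with $k+2L+1$ nodes and $2k+8L$ arcs.

We call a weakening of $N$ *accurate* if it has the following two properties.

- **(A1)** Each arc of level $i$ has $\bar\gamma\ge(1-p_i)\gamma$ and $\bar\gamma\bar u\ge(1-p_i)\gamma u$.
- **(A2)** The sum of $1-\bar\gamma$ over the core is at most $5\eta/4$, and each link has total capacity at least $3/2$.

### 3.2 Keeping the Output Forces Accuracy

Let $z^*$ be the largest output of $N$ with input at most $60$.

**Lemma 2.** *We have $5\le z^*\le60$. If a weakening of $N$ has a flow with input at most $60$ and output at least $z^*-\eta/24$, then it is accurate.*

*Proof.* Call the core and the $4L$ level arcs the *parts* of $N$. The *profit* of a part from $v$ to $w$ is the maximum of $\pi(w)z-\pi(v)x$ over its flows. By interpretation, weakening a part cannot raise its profit. Let $\Pi$ and $\bar\Pi$ be the total profits in $N$ and in the weakening.

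Apply (1) with $y=\pi$. Ports have coefficient zero in $N$ and at most zero in the weakening. Hence $12z-x\le\Pi$ for flows in $N$, and $12z-x\le\bar\Pi$ for flows in the weakening.

The coefficient $\gamma\pi(w)-\pi(v)$ is at least $\frac12(2/3)^i$ for a straight arc of level $i$. For a cross arc it is at least $0.9\cdot5-3>1$. So each arc of level $i$ has profit at least $\frac12(2/3)^i$, attained when it is saturated.

*The bound $\Pi$ is attained with input $60$.* Consider the following shipments:

- one unit along the straight arcs from $s_L$ to $s_0$, and one from $t_0$ to $t_L$;
- a further $\alpha_i$ units on each straight arc of level $i$;
- the full capacity of each cross arc;
- a most profitable flow in the core.

Their sizes total at most $2+0.4+4.4+3<10$. Use the ports to supply each shipment from $s_L$ and carry its output to $t_L$. Each unit shipped needs at most $6$ units of input, so the input is below $60$. Raise it to $60$ using the two ports at $s_0$. No arc of an acyclic lossy block carries more than the input, so the port capacities are respected.

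Every part attains its profit, and therefore $12z^*-60=\Pi$. This gives $z^*\ge5$, while $z^*\le60$ because $N$ is lossy.

The hypothesis now gives $\bar\Pi\ge\Pi-\eta/2$. Thus no part loses more than $\eta/2$ of its profit.

*Level arcs.* The profit of a weakened arc $(v,w)$ of level $i$ is
$$\bar\gamma\bar u\cdot\max\{0,\ \pi(w)-\pi(v)/\bar\gamma\}.$$
Neither factor exceeds its original value, and $\eta/2$ is at most a fraction $p_i$ of the original profit. Hence $\bar\gamma\bar u\ge(1-p_i)\gamma u$, and the second factor stays positive. The decrease in the second factor then gives
$$\eta/2\ \ge\ u\,\pi(v)(\gamma/\bar\gamma-1)\ \ge\ (2/3)^i(\gamma/\bar\gamma-1).$$
So $\gamma/\bar\gamma\le1+p_i/2$, which completes (A1).

*Core.* Here the objective is $5z-3x=2z-3(x-z)$. Let $z_0$ be the largest output of the original core. A flow without interior excess loses at most $k\delta=\eta$, and each link has capacity at least $2$. Therefore $z_0\ge2-\eta$, and the original profit is at least $2z_0-3\eta$.

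Let $h$ be a most profitable flow in the weakened core, with input $x$ and output $z\le z_0$. Put $\Lambda=\sum_a(1-\bar\gamma(a))h(a)$, so that $0\le\Lambda\le x-z$. Comparing profits gives
$$\eta/2\ \ge\ 2(z_0-z)+3(\Lambda-\eta).$$
Hence $z\ge2-3\eta$ and $\Lambda\le7\eta/6$.

Every link delivers at least $z$, and no single arc delivers more than $1+\eta$. So every arc carries at least $1-4\eta\ge0.99$. This gives the capacity bound in (A2). It also gives $\sum_a(1-\bar\gamma(a))\le\Lambda/0.99<5\eta/4$. ∎

### 3.3 Accuracy Forces Many Edges

**Lemma 3.** *An accurate weakening of $N$ has at least $2^L$ edges that contain points of output less than $2$. An accurate rounding has at least $2^{L-1}k$. These edges can be chosen so that each slope lies in $[0.89,1]$ and is the gain of a path from $s_L$ to $t_L$, possibly using arcs backward.*

*Proof.* Write $\bar Z_i$ for the weakened $Z_i$. Call an edge of $\bar Z_i$ *central* if its slope lies in $[1-\omega_i,1]$ and it contains a segment of positive length on which
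$$1-3p_i\le z\le x\le1+\omega_i .$$
We first count central edges of the core, and then show that each level doubles their number.

*Core.* For $x\in[0,3/2]$, let $F_j(x)$ be the largest output of link $j$ with input $x$. This function is concave, increasing and piecewise linear. The upper boundary of the polygon over $[0,3/2]$ is the graph of $F=F_k\circ\dots\circ F_1$.

Each slope of $F$, or of a partial composition, is a product of at most one gain per link. By (A2) it lies in $[1-5\eta/4,1]$. Since $\omega_0\ge4\eta$, the edge immediately to the right of any $x\in[1,1+4\eta)$ is central. So there is at least one central edge.

Now suppose the weakening is a rounding. The second arcs contribute at least $\eta$ to the sum in (A2), so the first arcs contribute at most $\eta/4$. Call a link *good* if its first arc has gain above $1-\delta$. At least $3k/4$ links are good.

In a good link $j$ the first arc is strictly better than the second. So $F_j$ has a breakpoint at the capacity $\theta_j$ of the first arc, and the definition of a rounding gives
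$$F_j(\theta_j)\le1+j\delta\le\theta_j<1.1 .$$
Let $x_j\in[1,3/2]$ be the input at which link $j$ receives $\theta_j$. Then $(1-5\eta/4)x_j\le1+\eta$, so $x_j<1+4\eta$. By the chain rule for one-sided derivatives, $F$ has a breakpoint at $x_j$.

At input $x_j$, a later good link $j'$ receives at most $1+j\delta<\theta_{j'}$. Hence $x_{j'}>x_j$. The breakpoints are therefore distinct, and the core has at least $k/2$ central edges.

*Levels.* Fix $i\ge1$ and write $p=p_i$, $q=q_i$ and $\omega=\omega_{i-1}$. Number the arcs $(s_i,s_{i-1})$, $(t_{i-1},t_i)$, $(s_i,t_{i-1})$, $(s_{i-1},t_i)$ from $1$ to $4$. Let $\gamma_j$ and $u_j$ be their weakened gains and capacities. The definition of a weakening, (A1) and (2) give
$$1-p\le\gamma_j\le1,\qquad 1+\omega\le\gamma_ju_j\le u_j\le1+\omega+4p\qquad(j=1,2),$$
$$1-q\le\gamma_j\le1-\omega-2p,\qquad u_j\ge(1-p)W_i\ge\frac q{1-q}\qquad(j=3,4).$$

Take a central edge of $\bar Z_{i-1}$ with slope $\sigma$. Let $(x,z)$ range over its segment, so that $1-2p\le z\le x\le1+\omega$. Since $(1-p)(1-\omega)>1-\omega-2p$,
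$$\gamma_3<\gamma_1\sigma,\qquad\gamma_4<\gamma_2\sigma.\tag{3}$$
We extend the inner flow to $\bar Z_i$ in two ways, both conserving flow at $s_{i-1}$ and $t_{i-1}$. The table also lists the numbers $y$ to be used in (1), with $y(t_i)=1$.

| | Forward | Backward |
|---|---|---|
| flow on arcs $1,2$ | $x/\gamma_1,\ \ z$ | $u_1,\ \ u_2$ |
| flow on arcs $3,4$ | $0,\ \ 0$ | $(u_2-z)/\gamma_3,\ \ \gamma_1u_1-x$ |
| $y(s_i)$ | $\gamma_1\gamma_2\sigma$ | $\gamma_3\gamma_4/\sigma$ |
| $y(s_{i-1}),\ y(t_{i-1})$ | $\gamma_2\sigma,\ \ \gamma_2$ | $\gamma_4,\ \ \gamma_4/\sigma$ |

Both $u_2-z$ and $\gamma_1u_1-x$ lie in $[0,q]$, so both extensions obey the capacities.

In the forward case, arcs $1,2$ have coefficient zero in (1), and the empty arcs $3,4$ have negative coefficients by (3). In the backward case, arcs $3,4$ have coefficient zero, and the saturated arcs $1,2$ have positive coefficients by (3). In both cases the inner block contributes a positive multiple of $z-\sigma x$, which is at its maximum. So each extension maximizes (1). As $(x,z)$ varies, it traces a segment of positive length on an edge of slope $y(s_i)$.

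By (3), $\gamma_3\gamma_4<\gamma_1\gamma_2\sigma\sigma'$ for any central slopes $\sigma,\sigma'$. Thus every backward slope is below every forward slope, and all the new slopes are distinct.

The new edges are central, by (2):

- Their slopes are at most $1$ and at least $\gamma_3\gamma_4\ge1-2q\ge1-\omega_i$.
- On the new segments the input is at most $u_1+q/(1-q)\le1+\omega_i$.
- The output is at least $\gamma_2z\ge1-3p$.

So the number of central edges doubles. The formulas $\gamma_1\sigma\gamma_2$ and $\gamma_3\sigma^{-1}\gamma_4$ also show inductively that each slope is the gain of a path.

*Ports.* Let $\sigma\ge0.89$, and decompose a flow of the whole block into paths from $s_L$. A path through a port has gain below $1/2$, so deleting it does not decrease $z-\sigma x$. The ports therefore leave the maximum of $z-\sigma x$ unchanged. Each central edge of $\bar Z_L$ lies in an edge of the whole block with the same slope, and its segment has output at most $1.11$. ∎

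## 4 Truemper's Algorithm

We first consider a single rounding, as in Algorithm RT of [11]. We then consider repeated rounding, as in Algorithm IRT. After scaling the capacities and excesses to integers, the networks in both lower bounds have $\log B=O(\log(n/\xi))$.

### 4.1 One Rounding

**Theorem 1.** *Let $2^{-n/4}\le\xi\le2^{-21}$. There is an acyclic lossy network $G$ with $n$ nodes and $O(n)$ arcs that has the following property. In every rounding of $G$, it takes $\Omega(n/\xi)$ steps to go from the zero flow to a flow whose interpretation is $\xi$-optimal. In every weakening it takes $\Omega(1/\xi)$ steps.*

*Proof.* Take $L=\lfloor\log_2\xi^{-1}\rfloor-20$ and $k=n-2L-2\ge n/2$. Form $G$ from $N$ by giving $s_L$ excess $60$ and adding an arc $(t_L,t)$ of gain $1$ and capacity $60$. Then $\mathrm{OPT}(G)=z^*$.

Suppose the interpretation of $h$ is $\xi$-optimal. Its value is at most $h(t_L,t)$, which is at most the output of the weakened block. That output is therefore at least
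$$z^*-60\xi\ \ge\ z^*-60\cdot2^{-L-20}\ \ge\ z^*-\eta/24\ >\ 2 .$$
By Lemma 2 the block is accurate. Lemmas 1 and 3 give at least $2^L\ge2^{-21}/\xi$ steps for a weakening. For a rounding they give at least $2^{L-1}k\ge2^{-23}n/\xi$. ∎

An upper bound follows by stopping Algorithm RT early.

**Theorem 2.** *Let $G$ be lossy, with total initial excess $E$ and $\mathrm{OPT}(G)>0$, and let $0<\xi<1$. Round the gains down to powers of $b=(1+\xi/2)^{1/n}$. Truemper's algorithm then yields a $\xi$-optimal flow within $O\bigl(n\xi^{-1}\log\frac{2E}{\xi\,\mathrm{OPT}(G)}\bigr)$ steps.*

*Proof.* We use two facts from [11, Theorems 4 and 5]. The rounded network $H$ has $\mathrm{OPT}(H)\ge(1-\xi/2)\mathrm{OPT}(G)$. Each step strictly lowers the highest residual path gain from every node $v\ne t$ that still has excess and can reach $t$.

These gains start at no more than $1$ and are powers of $b$. After $j$ steps they are at most $b^{-j}$, so by weak duality the current value is within $Eb^{-j}$ of $\mathrm{OPT}(H)$. For the stated number of steps this is at most $(\xi/2)\mathrm{OPT}(G)$. ∎

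The network of Theorem 1 has $E\le12\,\mathrm{OPT}(G)$. So on lossy networks with $E/\mathrm{OPT}(G)$ polynomial in $n$, and for $\xi$ in the range of Theorem 1, the Tardos–Wayne rounding is worst-case optimal up to a factor $O(\log(n/\xi))$. We leave open whether a larger ratio can force substantially more steps.

### 4.2 Iterated Rounding

Figure 1 defines the algorithms we consider. *Canceling a cycle* means any change of flow confined to a simple residual cycle of gain above one. All choices may depend on the whole instance. Algorithm IRT has this form, since its base is less than $2$.

```
g ← 0
repeat r times
    cancel any number of cycles, updating g
    choose a rounding H of G_g in which every arc into t
        keeps at least half of its gain
    h ← result of any sequence of steps in H from the zero flow
    add the interpretation of h to g
cancel any number of cycles and output g
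```
Figure 1: An $r$-round algorithm

**Theorem 3.** *Let $r\ge1$ and $2^{-n/4}\le\xi\le2^{-25r}$. There is an acyclic lossy network with at most $n$ nodes and $O(n)$ arcs on which every $r$-round algorithm that outputs a $\xi$-optimal flow has a round of $\Omega((n/r)\xi^{-1/r})$ steps.*

*Proof.* We chain $r$ blocks so that each is fed only by the last small part of the previous block's output. Put
$$L=\lfloor r^{-1}\log_2\xi^{-1}\rfloor-24,\qquad k=\lfloor n/(2r)\rfloor,\qquad\tau=2^{-L-23}.$$
Then $\xi\le\tau^r/2$ and $240\tau\le\eta/48$. Choose a multiple $T$ of $\eta/48$ in $[z^*-\eta/24,\ z^*-\eta/48]$.

Node $v_0$ has excess $240$. For $j=1,\dots,r$ the network contains:

- a copy $N_j$ of $N$, with capacities multiplied by $\tau^{j-1}$ and terminal $v_j$;
- *entry* $j$, from $v_{j-1}$ to the source of $N_j$, with gain $1/4$ and capacity $240\tau^{j-1}$;
- *exit* $j$, from $v_j$ to $t$, with gain $1$ and capacity $T\tau^{j-1}$.

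Entry $r+1$ goes from $v_r$ to $t$, with gain $1/4$ and capacity $240\tau^r$. The number of nodes is $2+r(k+2L+1)\le n$.

Since $z^*-T\ge240\tau$, all entries and exits can be saturated together. The optimum is therefore $T\sum_{j=1}^r\tau^{j-1}+60\tau^r<120$. A flow that avoids entry $r+1$ falls short by at least $60\tau^r$, so it is not $\xi$-optimal.

Say that a flow *stops before $j$* if it is zero on entry $j$ and on everything downstream of that entry.

*Canceling cycles preserves this property.* Suppose the flow stops before $j$. A simple residual cycle that uses one of these empty arcs contains a forward path from $v_{j-1}$ to $t$, of gain at most $1/4$. It must return along the reverse of an exit $i\le j-1$, which has gain $1$. It then crosses the entries and blocks $i+1,\dots,j-1$ in order.

A simple path from the source of a block to its terminal uses no reversed port. Its gain is thus at most the inverse of the product of all gains in $Z_L$, which is at most
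$$\Bigl(1-\eta-2\sum_i\alpha_i\Bigr)^{-1}<2 .$$
Each entry has gain $1/4$, so the cycle has gain below one and cannot be canceled.

*Some round is long.* The zero flow stops before $1$, and the output does not stop before $r+1$. Hence there is a $j\le r$ such that $g$ stops before $j$ when round $j$ chooses $H$, but the flow $h$ of that round uses entry $j+1$. In $H$, everything from entry $j$ onward is a rounding of the original arcs, and the nodes of $N_j,\dots,N_r$ have no initial excess.

Consider the first step that uses entry $j+1$. It creates no excess except at $t$, so this flow continues to $t$ along tight arcs. Hence $y(v_j)\le1/4$. Exit $j$ has gain at least $1/2$ in $H$, so it must already be saturated.

The output of $N_j$ is then at least $T\tau^{j-1}$, while entry $j$ limits its input to $60\tau^{j-1}$. After dividing capacities by $\tau^{j-1}$, Lemma 2 shows that the rounding of $N_j$ is accurate. By Lemmas 1 and 3, the round has at least $2^{L-1}k=\Omega((n/r)\xi^{-1/r})$ steps. ∎

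Algorithm IRT with error parameter $\xi^{1/r}$ takes $O(n^2\xi^{-1/r}\log B)$ steps per round. The exponent $1/r$ is therefore exact, although a polynomial gap remains in the other factors.

**Corollary 1.** *Fix $c>0$, and let $2^{-n/4}\le\xi\le1/n$. An algorithm as in Figure 1 that takes at most $n^c$ steps needs $\Omega(\log\xi^{-1}/\log n)$ rounds in the worst case to find a $\xi$-optimal flow. It needs $\Omega(n/\log n)$ rounds to find an optimal flow, even when $\log B=O(n)$.*

*Proof.* Let $r=\lfloor\log\xi^{-1}/((c+1)\log n)\rfloor$. We may assume that $r\ge1$ and $n$ is large. By Theorem 3, an algorithm with $r$ rounds needs $\Omega(n^{c+1})$ steps. For optimal flows take $\xi=2^{-n/4}$. ∎

With error parameter $1/n$, Algorithm IRT finds a $\xi$-optimal flow in $\lceil\log\xi^{-1}/\log n\rceil$ rounds of polynomial length. This matches the first bound.

## 5 Preflow-Push

The preflow-push algorithms of [11] use the same roundings, and their running time bounds grow with $1/\log b$. Their pushes are not steps in our sense. We give two separate limits on improving them.

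### 5.1 The Rounding Base

**Corollary 2.** *Let $r$ and $\xi$ be as in Theorem 3. Modify Figure 1 so that $h$ is an optimal flow of $H$, found by any method. Suppose that, after some relabeling, the gains of each $H$ are integer powers of a base $b>1$, which may depend on the round. If the output on the network of Theorem 3 is $\xi$-optimal, then some round has $\log b=O(r\xi^{1/r}/n)$.*

*Proof.* Choose $j$ as in the proof of Theorem 3. Exit $j$ is again saturated. Otherwise we could slightly scale down the flow from entry $j+1$ onward and send the freed flow through the exit. This loses at most $1/4$ per unit and gains at least $1/2$, contradicting optimality.

So the rounding of $N_j$ is accurate. By Lemma 3, paths between its two ends have $2^{L-1}k$ distinct gains in $[0.89,1]$. Relabeling multiplies all these gains by the same number, so their ratios are powers of $b$. Thus $(2^{L-1}k-1)\log b\le\log(1/0.89)$. ∎

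For $r=1$, this shows that the base $(1+\xi)^{1/n}$ is the coarsest possible in this model, up to a constant factor in $\log b$.

### 5.2 Direct Scaling

Tardos and Wayne remark that they could not improve their bound by scaling $\epsilon=\frac1n\log b$ directly, as Goldberg and Tarjan [5] do for minimum cost flows. In [5], a potential moves by only $O(n\epsilon)$ in each phase. A single exit from the construction above shows that this fails for generalized flows.

Define a *directly scaled algorithm* as one that runs phases with arbitrary bases $b_1,b_2,\ldots\in(1,2]$ under the following rules.

- Phase $i$ rounds the input gains down to powers of $b_i$. It ends with a flow in that network for which no residual arc has relabeled gain above $b_i$.
- Labels start at $1$ and carry over between phases. They change only by *relabels*, each of which multiplies one label by at most $b_i$.
- The output is the interpretation of the last flow.

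The flow may change in any way during a phase. The definition covers the relabel rule of [11], but not global label updates.

**Theorem 4.** *For $0<\xi\le1/100$ there is a three-node lossy network on which every directly scaled algorithm needs $\Omega(1/\xi)$ relabels to output a $\xi$-optimal flow.*

*Proof.* Let $\theta=5\xi$. Node $s$ has excess $1$, and arc $(s,v)$ has gain $1-\theta$ and capacity $1$. Two arcs lead from $v$ to $t$. One has gain $1$ and capacity $1-2\theta$, and the other has gain $1/4$ and capacity $1$. The optimum is $1-2\theta+\theta/4$. A $\xi$-optimal flow has value above $1-2\theta$, so it uses the arc of gain $1/4$.

Call phase $i$ *coarse* if $1/b_i<1-2\theta$. In such a phase the rounded gain of $(s,v)$ is at most $1/b_i$, so less than $1-2\theta$ reaches $v$. Hence the last phase is not coarse. Also, a coarse phase ends with the unit-gain arc unsaturated, which forces $\mu(v)\le b_i\le2$.

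The last phase ends with flow on the arc of gain $1/4$. The reverse of this arc has relabeled gain at least $4/\mu(v)$, so $\mu(v)\ge4(1-2\theta)>3$.

After the last coarse phase, or from the start if there is none, $\mu(v)$ must therefore rise from at most $2$ to more than $3$. Each relabel in this period multiplies it by at most $1/(1-2\theta)$. This takes $\Omega(1/\xi)$ relabels. ∎
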